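# The Iteration Complexity of Double Oracle Methods for Correlated Equilibria in Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Double oracle and its descendants keep a population of policies for each player and enlarge it with best responses to mixtures of the opponent's population. A *meta-solver* chooses the mixtures. We determine how many iterations the best possible meta-solver needs, in the worst case, to reach an $\varepsilon$-correlated equilibrium of a two-player general-sum game tree with $N$ nodes. The answer is $N^{\Theta(1/\varepsilon)}$ for every $\varepsilon$ between $1/\log N$ and a small constant. At some inverse-polynomial accuracy, $2^{N^{\Omega(1)}}$ iterations are necessary. Our lower bounds assume exact best responses and a specified initial profile. They hold under every tiebreaking rule, even if the meta-solver knows the game and has unlimited computing power. The matching upper bound uses a randomized meta-solver that never evaluates a payoff.

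## 1 Introduction

The *double oracle algorithm* [McMahan et al., 2003] solves a game through a sequence of single-player problems. In each iteration, both players best respond to an equilibrium of the game restricted to the policies found so far. *Policy-space response oracles* (PSRO) [Lanctot et al., 2017] replace that equilibrium with the output of an arbitrary meta-solver, and much subsequent work concerns which meta-solver to use [e.g., Muller et al., 2020]. In general-sum games the target is often relaxed as well. *Joint PSRO* [Marris et al., 2021] aims for correlated or coarse correlated equilibria, which are easy to compute in the restricted game.

Zhang and Sandholm [2024] showed that double oracle can take exponentially many iterations. Their *bigger-number game* turns out to defeat every meta-solver [Li and Huang, 2026], but its compact representation is not a tree. Their examples on trees rely on adversarially chosen meta-equilibria, and a better meta-solver solves the zero-sum one in linearly many iterations [Li and Huang, 2026]. One might therefore hope that a good meta-solver is efficient on all game trees, at least when a correlated equilibrium suffices.

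We show that no meta-solver achieves a bound polynomial in $N$ and $1/\varepsilon$, and we find the right exponent. With exact best responses and worst-case initialization, reaching an $\varepsilon$-correlated equilibrium of a two-player tree can require $N^{\Omega(1/\varepsilon)}$ iterations whenever $\varepsilon$ lies between $1/\log N$ and a small constant (Theorem 3.5). A randomized meta-solver achieves $N^{O(1/\varepsilon)}$ in that range (Theorem 3.6). At inverse-polynomial accuracy, we prove an exponential lower bound (Theorem 3.4). For general games of rank $d$, the bound $d^{\Theta(1/\varepsilon)}$ holds down to inverse-polynomial accuracy (Theorems 3.3 and 3.6). Table 1 collects these results.

The constructions replace the numbers of the bigger-number game with the nodes of a prefix tree. A best response follows the opponent's mixture down this tree for as long as the mixture stays concentrated, and it never lands more than one position beyond the population. A mediator cannot satisfy both players until the population has crossed the entire tree.

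## 2 Preliminaries

A *game tree* is a two-player extensive-form game with chance moves, perfect recall, and rewards in $[-1,1]$ at the leaves. Its size $N$ is its number of nodes. We write $\Pi_i$ for the pure policies of player $i$, and $V_i(\pi_i,\pi_{-i})$ for that player's expected reward. Policies that differ only at decisions excluded by the player's own earlier moves are interchangeable in our proofs.

A finite game has *rank at most $d$* if both payoff matrices do. Expected rewards are sums over leaves of rank-one terms, so a tree of size $N$ has rank at most $N$.

A distribution $\mu$ on $\Pi_1\times\Pi_2$ is an *$\varepsilon$-correlated equilibrium* ($\varepsilon$-CE) if, for each player $i$ and each *deviation* $\phi:\Pi_i\to\Pi_i$,
$$\mathbb E_{\pi\sim\mu}\big[V_i(\phi(\pi_i),\pi_{-i})-V_i(\pi_i,\pi_{-i})\big]\le\varepsilon .$$
Every $\varepsilon$-Nash equilibrium is an $\varepsilon$-CE, so our lower bounds apply to Nash equilibria too. We write $\log$ for the base-two logarithm.

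### 2.1 Double Oracle with an Arbitrary Meta-Solver

> **Algorithm 1: A population method.**
>
> **Input:** initial pure policies $\pi_1^0,\pi_2^0$.
>
> 1. Set $P_i^0=\{\pi_i^0\}$ for $i=1,2$.
> 2. For $t=1,\dots,T$ and each player $i$:
>    - The meta-solver selects one or more distributions on $P_{-i}^{t-1}$.
>    - The oracle returns an exact pure best response to each.
>    - These responses are added to $P_i^{t-1}$ to form $P_i^t$.
> 3. Output a distribution on $P_1^T\times P_2^T$.

Algorithm 1 includes double oracle, PSRO and joint PSRO with exact oracles, as well as fictitious play with any weights. Our lower bounds restrict neither the meta-solver nor the oracle's tiebreaking. They show that *no* distribution on $P_1^T\times P_2^T$ is an $\varepsilon$-CE. Our upper bound uses one response per player per iteration.

## 3 Main Results

| Result | Games | Accuracy | Iterations | Meta-solver |
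|---|---|---|---|---|
| Theorem 3.3 | rank $d$ | $d^{-c}\le\varepsilon\le c$ | $d^{\Omega(1/\varepsilon)}$ | every |
| Theorem 3.4 | trees of size $O(k^{12})$ | $\varepsilon\le ck^{-6}$ | more than $2^k$ | every |
| Theorem 3.5 | trees of size $N$ | $1/\log N\le\varepsilon\le c$ | $N^{\Omega(1/\varepsilon)}$ | every |
| Theorem 3.6 | rank $d$, including trees of size $d$ | $0<\varepsilon\le1/2$ | $(d/\varepsilon)^{O(1/\varepsilon)}$ | one, randomized |

*Table 1: Iterations needed for an $\varepsilon$-CE in two-player games with exact best responses. Here $c>0$ is an absolute constant. The lower bounds start from a specified profile, and the upper bound starts from any profile.*

### 3.1 Words and Tables

All three lower bounds use the same objects. Fix integers $B\ge2$ and $D\ge1$.

A *word* is a string $y=w\tau$. Its *stem* $w$ lies in $\{0,\dots,B-1\}^\ell$ for some $0\le\ell\le D$. Its last digit $\tau$ lies in $\{0,\dots,B\}$ and must equal $B$ if $\ell=D$. The word is *closed* if $\tau=B$ and *open* otherwise. We say that $x$ *extends* $w$ if $w$ is a prefix of $x$, allowing equality.

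Order the words lexicographically, with prefixes first. The first word is the single digit $0$. The last is the single digit $B$, which we call $\top$. Successors in this order are as follows:

- An open word $y$ is followed by $y0$ if $|y|<D$, and by $yB$ if $|y|=D$.
- A closed word $v\,a\,B$, where $a$ is a digit, is followed by $v\,(a+1)$.

Let $\operatorname{pos}(y)$ be the number of words before $y$. Then $\operatorname{pos}(\top)>B^D$.

The *bid* of a word $x$ at level $i\le|x|$ is
$$b_i(x)=x_i+\mathbf 1\{x\text{ is closed and }|x|=i+1\},$$
and $b_i(x)=0$ for $i>|x|$. Bids never exceed $B$. We say that $x$ *outbids* $y$ if, for some $i\le |y|$, the word $x$ extends $y_{<i}$ and $b_i(x)>y_i$. Such a level $i$ is at most $D$.

A word $y=w\tau$ is *backed* by a set of words $X$ if both of the following hold:

1. Some member of $X$ extends $w$.
2. If $|w|<D$ and $\tau\ge1$, some member of $X$ extends $w$ and bids $\tau$ at level $|w|+1$.

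**Lemma 3.1.**

*(a) If $y\ne\top$ and $x\ge y$, then either $x$ outbids $y$, or $y$ is open and $x$ extends $y$.*

*(b) If $X$ backs $y$, then $\operatorname{pos}(y)\le1+\max_{x\in X}\operatorname{pos}(x)$.*

*Proof.* (a) If $x$ does not extend $y$, it outbids $y$ at the first level where they differ. If $x$ extends a closed word $y\neq\top$, then $x=y$, and $y$ outbids itself at level $|y|-1$.

(b) Suppose $\tau=0$ or $|w|=D$. Then $y$ is the first word or the successor of $w$, and $w$ comes no later than any word extending it. Otherwise, the member in condition 2 either extends $y$ or equals $w(\tau-1)B$, whose successor is $y$. ∎

A small game tree cannot let a player name a whole word, so we use fingerprints. Fix a prime $p>\max(B,D)$, put $\gamma=D/p$, and define
$$h_r(w)=\sum_j w_jr^j\in\mathbb F_p\qquad(r\in\mathbb F_p).$$
Two different strings of the same length, at most $D$, have equal fingerprints for at most a $\gamma$ fraction of the *seeds* $r$.

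A *table* $s$ has a *header* $(\ell,\tau)$, subject to the same restrictions as for words, and freely chosen *entries*
$$e_s(i,r)=(f_s(i,r),a_s(i,r))\in\mathbb F_p\times\{0,\dots,B-1\}\qquad(1\le i\le\ell,\ r\in\mathbb F_p).$$
One further level is determined by these:
$$e_s(\ell+1,r)=\big(f_s(\ell,r)+a_s(\ell,r)r^\ell,\ \tau\big),$$
with first coordinate $0$ if $\ell=0$. The table's length is $|s|=\ell+1$, and its bids are $b_s(i,r)=a_s(i,r)+\mathbf 1\{\tau=B,\ i=\ell\}$.

The table of a word $y$ has entries $(h_r(y_{<i}),y_i)$. We call such a table *honest* and identify it with $y$. Two quantities measure mismatch and outbidding between tables:
$$\operatorname{mis}(s,s')=\sum_{i\le\min(|s|-1,|s'|)}\Pr_r\big[e_s(i,r)\ne e_{s'}(i,r)\big],$$
$$\operatorname{out}(s,s')=\sum_{i\le\min(|s|,|s'|)}\Pr_r\big[f_s(i,r)=f_{s'}(i,r)\text{ and }b_{s'}(i,r)>a_s(i,r)\big].$$
Only levels $i\le D$ contribute. For words $y=w\tau$ and $x$, we have three facts.

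- **(F1)** If $x$ outbids $y$, then $\operatorname{out}(y,x)\ge1$. In all cases, $\operatorname{out}(y,x)\le2+D\gamma$. Indeed, $x$ can outbid $y$ only at their first difference or at level $|x|-1$, and every other level contributes at most $\gamma$.
- **(F2)** If $y$ is open, then $\operatorname{out}(yB,x)=\operatorname{out}(y,x)$, because no bid exceeds $B$.
- **(F3)** If $|w|<D$ and $\tau\ge1$, lowering $\tau$ by one leaves $\operatorname{mis}(y,x)$ unchanged. It increases $\operatorname{out}(y,x)$ only if $b_{|w|+1}(x)=\tau$, and then by at most $\gamma$ unless $x$ extends $w$.

In our trees, each player first chooses a header privately. A *question* is a pair $(i,r)\in\{1,\dots,D\}\times\mathbb F_p$. A player who is asked $(i,r)$ observes only $(\min(i,\ell),r)$ and reports an entry for that pair. No report is needed if $\ell=0$. A policy for choosing a header and answering one question is thus exactly a table.

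The header and the report determine $e_s(i,r)$ whenever $i\le|s|$. For a word $x$, they also determine $b_i(x)$, the value $h_r(x_{\le i})$ when $|x|\ge i$, and the value $h_r(x_{<i})$ when $|x|\ge i-1$.

### 3.2 Low-Rank Games and an Exponential Bound on Trees

Take $1200BD^3<p\le2400BD^3$, a parameter $M\ge1$, and $\Lambda=100DM$. Consider the symmetric game in which a table $s$ with header $(\ell,\tau)$ earns
$$U(s,s')=\sum_{i=1}^{\ell}\Big(\mathbf 1\{|s'|\ge i\}-\frac13\Big)-M\operatorname{mis}(s,s')-\Lambda\operatorname{out}(s,s')-\frac{\tau}{12B}.$$
We will rescale the payoffs to $[-1,1]$ later.

This game has a small tree. After the headers are chosen, chance asks both players the same uniformly random question $(i,r)$. The reward consists of the terms depending only on headers, plus $D$ times the terms of $-M\operatorname{mis}-\Lambda\operatorname{out}$ at level $i$ and seed $r$. The tree has $O(B^4D^3p^3)$ nodes, and its rewards have magnitude $O(D^2M)$.

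**Lemma 3.2.** *In the game $U$, or its restriction to words, no distribution on pairs of words other than $\top$ is an $\varepsilon$-CE for $\varepsilon<1/48$.*

*Proof.* We combine two deviations. The first, $\phi$, sends an open word $y$ to $yB$ and fixes everything else. The second always plays $\top$. Define
$$G(y,x)=\big[U(\phi(y),x)-U(y,x)\big]+\frac{U(\top,x)-U(y,x)}{24D}.$$
The first term is zero if $y$ is closed. If $y$ is open, (F2) shows that it is at least
$$\mathbf 1\{|x|\ge|y|\}-\frac5{12}-M\cdot\mathbf 1\{\text{neither word extends the other}\}.$$
We have $U(\top,x)=-1/12$ and $U(y,x)\le 2D/3-\Lambda\operatorname{out}(y,x)$. By (F1), the second term is therefore at least $-1/24+4M\cdot\mathbf 1\{x\text{ outbids }y\}$.

Now take words $x\ge y$ other than $\top$. If $y$ is open and $x$ extends it, then
$$G(y,x)+G(x,y)\ge\frac7{12}-\frac5{12}-\frac1{12}=\frac1{12}.$$
Otherwise $x$ outbids $y$ by Lemma 3.1(a), and the sum is at least $4M-2M-11/12>1/12$.

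Under an $\varepsilon$-CE, the expectation of this sum is at most $4\varepsilon$. Hence $\varepsilon\ge1/48$. ∎

We also need a property of best responses. Suppose that $s$, with $\ell\ge1$, is a best response to a distribution $\nu$ on words. Compare it with the table that has header $(\ell-1,B)$ and the same entries at levels below $\ell$. That table is honest if $s$ is. The change cannot increase $\operatorname{out}$, and it costs at most $1/12$ in the last term of $U$. Optimality of $s$ gives
$$\mathbb E_{x\sim\nu}\Big[\mathbf 1\{|x|\ge\ell\}\big(1-M\Pr_r[e_s(\ell,r)\ne e_x(\ell,r)]\big)\Big]\ge\frac14.\tag{1}$$

In our first theorem, dishonest tables are simply unavailable.

**Theorem 3.3.** *There is a constant $c>0$ such that, whenever $d^{-c}\le\varepsilon\le c$, some two-player game of rank at most $d$, with payoffs in $[-1,1]$, has an initial profile from which every population method needs more than $d^{c/\varepsilon}$ iterations to reach an $\varepsilon$-CE.*

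*Proof.* Set $M=1$, restrict $U$ to words, and start both players at the word $0$.

Let $y=w\tau$ be a best response to $\nu$. We claim that the support of $\nu$ backs $y$. Condition 1 is trivial if $w$ is empty. Otherwise, if no word in the support extended $w$, the left side of (1) would be at most $\gamma<1/4$. If condition 2 failed, lowering $\tau$ would save $1/(12B)$ and, by (F3), cost at most $\Lambda\gamma<1/(12B)$. This proves the claim.

By Lemma 3.1(b), every word present after $t$ iterations has position at most $t$. In particular, $\top$ is absent after $B^D$ iterations. By (F1), $|U|\le400D$ on words. After we divide by $400D$, Lemma 3.2 excludes every $\varepsilon$-CE with $\varepsilon<1/(19200D)$.

The payoff matrix is a submatrix of the normal form of the tree above. Its rank is therefore at most $B^C$ whenever $B\ge D$, for an absolute constant $C\ge20000$. Choose
$$c=\frac1{4C^2},\qquad D=\Big\lfloor \frac1{C\varepsilon}\Big\rfloor,\qquad B=\lfloor d^{1/C}\rfloor .$$
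Then $D\ge1$, $B\ge\max(2,D)$, and $\varepsilon<1/(19200D)$. Moreover $B\ge d^{1/(2C)}$ and $D\ge1/(2C\varepsilon)$, so $B^D\ge d^{c/\varepsilon}$. ∎

In the tree itself, a player may answer different questions inconsistently. A larger mismatch penalty removes the incentive to do so.

**Theorem 3.4.** *There is a constant $c>0$ such that, for every $k\ge1$, some game tree of size $O(k^{12})$ has an initial profile from which every population method needs more than $2^k$ iterations to reach a $ck^{-6}$-CE.*

*Proof.* Use the full tree for $U$ with $B=2$, $D=k$, and $M=5Dp$. Start both players at the word $0$.

Let $s$ be a best response to a distribution $\nu$ on words. Comparison with $\top$ gives
$$\mathbb E_{x\sim\nu}\operatorname{mis}(s,x)\le D/M.\tag{2}$$
A nonzero mismatch is at least $1/p$, so it occurs with probability at most $1/5$. On the other hand, $\nu(|x|\ge\ell)\ge1/4$, by (1) if $\ell\ge1$ and trivially otherwise. Some $x$ in the support thus has $|x|\ge\ell$ and $\operatorname{mis}(s,x)=0$. It follows that $s$ is honest, with stem $w=x_{\le\ell}$.

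Any word of length at least $\ell$ that does not extend $w$ has mismatch at least $1$. By (2), such words have total probability at most $D/M$. If condition 2 for backing failed, then by (F3) lowering $\tau$ would cost at most
$$\Lambda\gamma D/M=100D^3/p<1/(12B),$$
which is less than it saves. So the support of $\nu$ backs $s$.

By induction, the populations contain only words other than $\top$ after $2^k$ iterations. Since $p=O(k^3)$, the tree has $O(k^{12})$ nodes and rewards of magnitude $O(k^6)$. Rescaling and applying Lemma 3.2 finishes the proof. ∎

### 3.3 The Optimal Exponent on Trees

The penalties in Theorem 3.4 enforce honesty, but rescaling them weakens the incentives that rule out equilibria. To obtain the exponent $1/\varepsilon$, we assign these two jobs to separate decisions. One part of a policy chooses a word, with very small stakes. The other part forecasts the opponent's word, with constant stakes. No rule of the game connects the two parts, but they agree in every best response because both are optimized against the same mixture.

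**Theorem 3.5.** *There is a constant $c>0$ such that, whenever $1/\log N\le\varepsilon\le c$, some game tree of size at most $N$ has an initial profile from which every population method needs more than $N^{c/\varepsilon}$ iterations to reach an $\varepsilon$-CE.*

*Proof.* Fix $B$ and $D$, and set
$$K=40,\qquad \delta=\frac1{1000BD},\qquad \kappa=\frac1{20BD},\qquad \Lambda=\frac{K^D}{\delta},\qquad M=100\Lambda .$$
Choose a prime $p$ between $4000BD^2\Lambda$ and twice that number. Then
$$10D\gamma\le\delta,\qquad 2DM\gamma\le\frac1{20},\qquad \Lambda\gamma<\frac1{2B}.\tag{3}$$

**Step 1: The game.** Each player privately chooses a header $(\ell,\tau)$ and a pair $(\rho,z)\in\mathbb F_p^2$. The pair names a *bucket* of opposing words, with indicator
$$\chi(x)=\mathbf 1\{|x|\ge\ell\text{ and }h_\rho(x_{\le\ell})=z\}.$$

A player may now be asked two questions in succession. The answers to first questions form a table $s$. The answers to second questions, following an observed first question $q$, form a table $s^q$ with the same header. A policy *has word* $x$ if all its tables are the table of $x$.

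Chance secretly selects one player, uniformly, to be scored. The other player receives zero. Chance then runs one of three tests. A player who is asked a question is told neither the test nor who is scored. We describe what the reports reveal when the opponent has a word $x$. For other opponents, the game applies the same calculations to their reports.

*First table test, with probability $1/4$.* Both players are asked the same uniform question $(i,r)$. The opponent is then asked $(\ell,\rho)$, using the scored player's values of $\ell$ and $\rho$. This determines $\chi(x)$, and it is skipped if $\ell=0$.

*Second table test, with probability $1/4$.* This is the same, except that the scored player first answers an independent uniform question and receives $(i,r)$ second.

As in Section 3.2, assigning $D$ times the level-$i$ terms to each leaf lets these two tests pay a fixed positive multiple of
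$$A(\pi,x)=K^\ell\Big[\chi(x)\Big(1-M\operatorname{mis}(s,x)-M\,\mathbb E_q\operatorname{mis}(s^q,x)\Big)-\frac1{10}\Big]-\Lambda\operatorname{out}(s,x)-\frac{\tau}{2B}.$$
The second test supplies the term involving $s^q$, and the first supplies the rest. We take the multiple small enough that all rewards lie in $[-1,1]$.

*Forecast test, with probability $1/2$.* The opponent is asked a uniform question $(i,r)$. The scored player sees $(i,r)$ and bets on a set $Z(i,r)\subseteq\mathbb F_p\times\{0,\dots,B\}$ of at most five entries. If $|x|\ge i-1$, the scored player next sees $f=h_r(x_{<i})$ and chooses a number $\operatorname{cap}(i,r,f)\in\{0,\dots,B\}$. The reward is one third of the bracketed expression in
$$F(\pi,x)=\mathbb E_{i,r}\Big[\mathbf 1\{e_x(i,r)\in Z(i,r)\}-\frac{|Z(i,r)|}4-\mathbf 1\{|x|\ge i-1\}\big(\mathbf 1\{b_i(x)>\operatorname{cap}\}+\kappa\operatorname{cap}\big)\Big].$$
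The first indicator is zero if $|x|<i$. These rewards also lie in $[-1,1]$.

The tree has $p^{O(1)}$ nodes. Against an opponent with word $x$, the policy $\pi$ earns $F(\pi,x)/12+\alpha A(\pi,x)$, for a fixed $\alpha>0$. The term $F$ depends only on the bets and caps, and $A$ depends only on the other choices. A best response therefore maximizes the expectation of each.

In Steps 2–4, let $\pi$ be a best response to a mixture of policies that have words. Let $\nu$ be the distribution of those words, and write $\nu[v]$ for the probability of extending $v$.

**Step 2: The best response has a word.** The choice $\ell=0$, $z=0$, $\tau=B$ gives $A=2/5$. Hence $\mathbb E A(\pi,x)>0$, which implies
$$\mathbb E\chi>\frac1{10},\qquad \mathbb E[\chi\operatorname{mis}(s,x)]<\frac1M,\qquad \mathbb E\operatorname{out}(s,x)\le\delta.\tag{4}$$
Thus some word $x^\circ$ in both the bucket and the support satisfies $\operatorname{mis}(s,x^\circ)<10/M<1/2$. Put $w=x^\circ_{\le\ell}$. At every level up to $\ell$, some entry of $s$ agrees with $x^\circ$, so all digits of $w$ are below $B$.

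Suppose $x$ is in the bucket but does not extend $w$. At a level up to $\ell$ where $x$ and $x^\circ$ have different digits, each entry of $s$ disagrees with at least one of them. Therefore $\operatorname{mis}(s,x)>1/2$. By (4), these words have total probability at most $2/M$. Consequently
$$\nu[w]\ge\frac1{10}-\frac2M\ge\frac1{20}.\tag{5}$$

Every extension of $w$ lies in the bucket. If an entry of $s$ at level $i\le\ell$ differs from $(h_r(w_{<i}),w_i)$, correcting it reduces the expected mismatch penalty by at least
$$\frac{K^\ell M(\nu[w]-2/M)}p\ge\frac{10\Lambda-4}p.$$
That entry affects at most two levels of $\operatorname{out}$, so the correction costs at most $2\Lambda/p$. It is therefore a strict improvement. Correcting an entry of any $s^q$ also strictly reduces the mismatch penalty, and it costs nothing. So $\pi$ has the word $y=w\tau$.

**Step 3: The word is backed, and few opponents reach it.** By (F3) and (3), lowering $\tau$ would be profitable if condition 2 for backing failed. Thus the support of $\nu$ backs $y$. By (F1) and (4),
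$$\nu(x\text{ outbids }y)\le\delta.\tag{6}$$
We also claim that
$$\nu[y]\le1/5\quad\text{if }y\text{ is open}.\tag{7}$$

Suppose otherwise, and consider a policy with word $yB$. By averaging, some seed $\rho$ makes the bucket $(\rho,h_\rho(y))$ contain at most $\gamma$ probability of words that do not extend $y$. On those words, the two mismatch terms sum to at most $2D$. On extensions of $y$, they vanish. By (F2) and (3), this policy has expected $A$ at least
$$K^{\ell+1}\Big(\frac15-\frac1{20}-\frac1{10}\Big)-\frac12-\Lambda\,\mathbb E\operatorname{out}(y,x)>K^\ell-\Lambda\,\mathbb E\operatorname{out}(y,x).$$
The right side is at least $\mathbb E A(\pi,x)$, contradicting optimality. This proves (7).

**Step 4: The forecasts agree with the word.** Call a policy with word $y$ *committed* if at least $9/10$ of the seeds $r$ satisfy both of the following conditions:

- **(C1)** $\operatorname{cap}(i,r,h_r(y_{<i}))\le y_i$ for every $i\le\min(|y|,D)$.
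- **(C2)** If $y$ is open, then $Z(|y|,r)$ has at most four elements and does not contain $e_y(|y|,r)$.

We show that $\pi$ is committed. Say that $x$ *collides* with $y$ at $r$ if they have different prefixes of some common length, at most $D$, with equal fingerprints. Each $x$ collides at no more than a $D\gamma$ fraction of seeds. By Markov's inequality and (3), for at least $9/10$ of the seeds the colliding words have probability at most $\delta$. Fix such a seed.

For (C1), consider the decision $(i,r,h_r(y_{<i}))$. Given $(i,r)$, it is reached with probability at least $1/20$, by (5). Choosing a cap above $y_i$ therefore costs at least $\kappa/20=2.5\delta$ more than choosing $y_i$. It helps only against words that outbid $y$ or collide with it. By (6), these have total probability at most $2\delta$. So an optimal cap is at most $y_i$.

For (C2), an optimal bet contains only entries of probability at least $1/4$, and hence at most four entries. By (7), the entry $e_y(|y|,r)$ has probability at most $1/5+\delta<1/4$.

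**Step 5: Committed policies support no equilibrium before $\top$.** Start both players with word $0$, empty bets, and zero caps. This policy is committed. By Steps 2–4 and Lemma 3.1(b), every policy present after $B^D$ iterations is committed and has a word other than $\top$.

Consider the following deviation from a committed policy with word $y$. Raise every cap to $B$. If $y$ is open, also add $e_y(|y|,r)$ to $Z(|y|,r)$ at each seed satisfying (C1) and (C2).

In terms of $F$, the higher caps cost at most $\kappa B=1/(20D)$, and the new bets cost at most $1/(4D)$. If the opposing word $x$ outbids $y$, the higher caps avoid a unit penalty at one level for each of those seeds. If $y$ is open and $x$ extends it, each new bet wins. By Lemma 3.1(a), the increase in $F$ is at least
$$\frac{0.9\cdot\mathbf 1\{x\ge y\}-0.3}{D}.$$

In every pair of words, at least one is greater than or equal to the other. The two players' increases in $F$ therefore sum to at least $0.3/D$ at every profile in the populations. Under any distribution on those profiles, some player gains at least $0.15/(12D)=1/(80D)$ in actual reward. Hence the populations support no $\varepsilon$-CE with $\varepsilon<1/(80D)$.

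**Step 6: Parameters.** We have $p=O(B^2D^3\,40^D)$. So the tree has at most $B^C$ nodes whenever $B\ge2^D$, for an absolute constant $C\ge100$. Choose
$$c=\frac1{4C^2},\qquad D=\Big\lfloor\frac1{C\varepsilon}\Big\rfloor,\qquad B=\lfloor N^{1/C}\rfloor .$$
The assumption $\varepsilon\le c$ gives $D\ge1$, and $\varepsilon\ge1/\log N$ gives $B\ge2^D$. Finally, $\varepsilon<1/(80D)$ and $B^D\ge N^{c/\varepsilon}$. ∎

**Remark.** Each of the three games has a pure Nash equilibrium. A best response to the word $\top$ has an empty stem and avoids being outbid, so its word is $\top$ as well. It is therefore a best response to itself.

The two bounds on trees can also be adapted to random initialization. Give each player a private opening move with $n$ options, of which $n-1$ make the game play the specified initial policy on that player's behalf. This multiplies the size by $O(n^2)$ and only duplicates policies in the normal form. Uniformly random pure policies then give the required start with probability at least $1-2/n$.

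### 3.4 A Matching Meta-Solver

For the upper bound, we use the reduction from swap regret to external regret of Dagan et al. [2024] and Peng and Rubinstein [2024]. We supply it with a learner that only best responds to mixtures of past opposing play. The learner randomly reweights its history, as in sampled fictitious play [Li and Tewari, 2017]. Its analysis follows the smoothing approach of Abernethy et al. [2014].

**Theorem 3.6.** *For all $d\ge1$ and $0<\varepsilon\le1/2$, there is a randomized population method with the following guarantee. In every finite two-player game of rank at most $d$ with payoffs in $[-1,1]$, from any initial profile and under any tiebreaking, it outputs an $\varepsilon$-CE with probability at least $3/4$ after $(d/\varepsilon)^{O(1/\varepsilon)}$ iterations.*

*Proof.* **The learner.** Fix a player with payoff function $V$, a horizon $m\ge2$, and $\sigma=m^{-1/4}$. In round $t$, the learner has seen opposing mixtures $\nu_1,\dots,\nu_{t-1}$. It takes $m$ samples and plays their uniform mixture. Each sample is obtained by drawing fresh independent standard Gaussians $\xi_j$ and requesting a best response to the mixture proportional to
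$$\sum_{j<t}(1+\sigma\xi_j)\nu_j .$$
If $t=1$ or some weight is nonpositive, the sample is the initial policy. We show that the expected average regret is $O(dm^{-1/5})$, even if $\nu_t$ depends on the samples in round $t$.

Choose a maximum-volume basis among the rows of $V$, as in Awerbuch and Kleinberg [2004]. By Cramer's rule, we can write $V(\pi,\nu)=\langle u_\pi,g_\nu\rangle$ with $u_\pi,g_\nu\in[-1,1]^d$ and $g_\nu$ linear in $\nu$. Let $g_t=g_{\nu_t}$ and $S_t=\sum_{j\le t}g_j$, and let $\Gamma_t$ have columns $g_1,\dots,g_{t-1}$. Define
$$\beta(z)=\max_\pi\langle u_\pi,z\rangle,\qquad \Phi_t(z)=\mathbb E_\xi\,\beta(z+\sigma\Gamma_t\xi).$$

First consider ideal samples, which maximize $\langle u_\pi,S_{t-1}+\sigma\Gamma_t\xi\rangle$ even when a weight is nonpositive. Whatever the tiebreaking, the conditional mean of such a sample given the past is a subgradient of $\Phi_t$ at $S_{t-1}$. So is the average $\bar u_t$ of the $m$ conditional means. Therefore
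$$\langle\bar u_t,g_t\rangle\ge\Phi_t(S_{t-1})-\Phi_t(S_{t-1}-g_t)=\Phi_t(S_t)-\Phi_t(S_{t-1})-\Delta_t,$$
where $\Delta_t=\Phi_t(S_{t-1}+g_t)-2\Phi_t(S_{t-1})+\Phi_t(S_{t-1}-g_t)$.

Bounded payoffs give $\Delta_t\le2$ and $\Phi_{t+1}\le\Phi_t+\sigma$. Also $\Phi_1(0)=0$, and $\Phi_{m+1}\ge\beta$ by Jensen's inequality. Summing over $t$ yields
$$\beta(S_m)-\sum_t\langle\bar u_t,g_t\rangle\le\sigma m+\sum_t\Delta_t.\tag{8}$$

To bound $\Delta_t$, put $W_t=I/d+\Gamma_t\Gamma_t^{\mathsf T}$ and $q_t=g_t^{\mathsf T}W_t^{-1}g_t$. The vectors $a=\Gamma_t^{\mathsf T}W_t^{-1}g_t$ and $v=W_t^{-1}g_t/d$ satisfy
$$g_t=\Gamma_ta+v,\qquad \|a\|^2+d\|v\|^2=q_t .$$
Suppose $q_t\le1$. Replacing $g_t$ with $\Gamma_ta$ changes $\Delta_t$ by at most $2\sqrt{q_t}$. The resulting expression is $\mathbb E\psi(\xi+a/\sigma)-\mathbb E\psi(\xi)$, where
$$\psi(\xi)=\beta(S_{t-1}+\sigma\Gamma_t\xi)-\beta(S_{t-1}-\Gamma_ta+\sigma\Gamma_t\xi)\in[-2,2].$$
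By Pinsker's inequality, the two Gaussian distributions have total variation distance at most $\|a\|/(2\sigma)$. Together with $\Delta_t\le2$, this gives $\Delta_t\le(4/\sigma)\sqrt{\min(1,q_t)}$ in all cases.

Since $\det W_{t+1}=(1+q_t)\det W_t$,
$$\sum_t\min(1,q_t)\le2\ln\frac{\det W_{m+1}}{\det W_1}\le2d\ln(1+dm).$$

Two errors remain. First, the average of the ideal samples differs from $\bar u_t$ by an average of $m$ martingale differences, whose expected norm is at most $\sqrt{d/m}$. As $\|g_t\|\le\sqrt d$, this costs at most $d/\sqrt m$ per round, however $g_t$ is chosen. Second, a real sample can be coupled to equal the ideal one unless a weight is nonpositive, which has probability at most $me^{-\sqrt m/2}$. By (8) and Cauchy–Schwarz, the expected average regret is at most
$$R=\sigma+\frac4\sigma\sqrt{\frac{2d\ln(1+dm)}m}+\frac d{\sqrt m}+2me^{-\sqrt m/2}=O(dm^{-1/5}).$$

**The hierarchy.** Divide $m^H$ time steps recursively into blocks. The whole interval is the level-$0$ block, and each block of level less than $H$ has $m$ equal consecutive children.

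In each such block, each player runs a fresh learner whose rounds are the children. At the start of a child $J$, the learner selects a mixture $\mu_J$. At its end, the learner receives $\nu_J$, the opponent's average play during $J$. A player's play at a time step is the average of $\mu_J$ over the $H$ blocks of positive level containing that step. The output is the time average of the products of the two players' plays.

Every oracle request concerns a mixture of earlier opposing policies, so this is a population method. It uses at most $2m^{H+1}$ iterations.

Fix a player, and let $v_j$ be the average of $\max_\pi V(\pi,\nu_J)$ over blocks $J$ of level $j$. The gain from that player's best deviation is at most
$$\frac1H\sum_{j=1}^H\Big(v_j-\operatorname*{avg}_{J\text{ of level }j}V(\mu_J,\nu_J)\Big).$$
By the regret bound, the inner average has expectation at least $\mathbb Ev_{j-1}-R$. The sum telescopes, so the expected gain is at most $2/H+R$.

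Choose $H=\lceil32/\varepsilon\rceil$, and choose $m=O((d/\varepsilon)^5)$ so that $R\le\varepsilon/16$. The best gain is nonnegative and has expectation at most $\varepsilon/8$. Markov's inequality and a union bound over the two players complete the proof. ∎

Taking $d=N$ matches Theorem 3.5 up to the constant in the exponent. Theorem 3.3 is matched in the same sense.

## 4 Discussion and Related Work

### 4.1 Lower Bounds for Double Oracle

The closest work is that of Zhang and Sandholm [2024]. Their general-sum tree is slow when the meta-Nash equilibrium is chosen adversarially. Theorem 3.4 allows every meta-solver and excludes correlated equilibria, at the price of a smaller inverse-polynomial accuracy. We borrow two ideas from their paper. One is to make the population advance by a single position per iteration. The other is to represent a long string by a short announcement followed by a random question.

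Other ingredients also have precedents. Comparing strings through fingerprints of prefixes is standard in communication complexity [Nisan, 1993]. Searching for a long prefix shared by much of a distribution appears in private learning of thresholds [Bun et al., 2015]. Refuting a correlated equilibrium by adding the players' deviation gains is the dual viewpoint of Hart and Schmeidler [1989].

### 4.2 Swap Regret and the Complexity of Correlated Equilibria

The reductions of Dagan et al. [2024] and Peng and Rubinstein [2024] give polynomial-time approximation schemes for correlated equilibria in game trees, with an exponent of roughly $1/\varepsilon$. Theorem 3.5 shows that population methods cannot improve the order of that exponent.

Those papers also use tree-shaped adversaries to prove lower bounds on swap regret, and Anagnostides et al. [2026] prove an exponential swap-regret bound for extensive-form games. Such bounds concern one learner facing adversarial utilities. They do not by themselves constrain a method that controls both players in a fixed, known game.

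Anagnostides et al. [2026] also prove hardness results for correlated equilibria with prescribed polynomial support in concave and polytope games. Cheval et al. [2026] place the extensive-form problem in PPAD and prove hardness of its exact version under a support restriction. Our results concern a narrower class of algorithms. In exchange, they need no complexity assumption or support bound, and they determine the order of the exponent at constant accuracy.

### 4.3 Other Oracles

The lower bounds use the requirement that each new policy be an exact best response to a mixture of the population. They do not cover perturbed oracles [Dziwoki and Horčík, 2025] or oracles with constant error. They also do not cover methods that recombine policies across information sets, such as sequence-form double oracle [Bošanský et al., 2014] and XDO [McAleer et al., 2021]. Any fully polynomial guarantee for correlated equilibria on all game trees has to go beyond changing the meta-solver in Algorithm 1.

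## 5 Conclusions and Future Research

With exact best responses and worst-case initialization, population methods need $N^{\Theta(1/\varepsilon)}$ iterations to find an $\varepsilon$-CE of a two-player game tree, for $\varepsilon$ between $1/\log N$ and a small constant. At inverse-polynomial accuracy, they can need exponentially many. Three questions remain.

- Is the exponent on trees still $\Theta(1/\varepsilon)$ when $\varepsilon$ is much smaller than $1/\log N$? The weights $K^\ell$ limit our proof to the stated range, while Theorem 3.3 reaches inverse-polynomial accuracy for general low-rank games.
- Do the lower bounds hold in Bayesian games, where each player moves only once?
- Does Theorem 3.5 have an analogue when the meta-solver may choose among responses that are within $\Theta(\varepsilon)$ of optimal?
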